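# Sharp Width Bounds for Benign Landscapes in Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex formulations of sparse principal component analysis are usually analyzed near a consistent initial estimate. Semidefinite relaxations need no such estimate, but optimize over $p\times p$ matrices. This paper determines how far a smooth formulation must be lifted before its landscape becomes stably benign. We consider all smooth objectives that reward the variance explained by $k$ loading vectors, with an arbitrary penalty and an arbitrary parametrization. In the spiked model with $p/n\to\gamma$, spike size $\theta$ and sparsity $\log p\ll s\ll p$, the required width jumps at the threshold of ordinary PCA. One loading vector suffices if $\theta>\sqrt\gamma$, while $k$ must be proportional to $p$ if $\theta<\sqrt\gamma$. Below the threshold, every objective has a second-order stationary point that is independent of the signal, up to a backward error of order $\sqrt{k/p}+\log(2k)/s$. Explicit objectives show that the first term is sharp and that the second is sharp up to the logarithm.

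**Keywords:** Principal component analysis; Nonconvex landscape; Overparametrization; Phase transition

## 1 Introduction

Sparse principal component analysis (PCA) is most useful when ordinary PCA fails. Suppose that the covariance matrix has one spike of size $\theta$ and that $p/n\to\gamma$. The leading sample eigenvector is asymptotically orthogonal to the truth when $\theta<\sqrt\gamma$ (Baik et al., 2005; Paul, 2007; Benaych-Georges and Nadakuditi, 2012). If the spike is $s$-sparse and $s^2\log p=o(n)$, thresholding and semidefinite programming still recover it for every fixed $\theta>0$ (Johnstone and Lu, 2009; Vu et al., 2013).

Many practical methods instead optimize a nonconvex function of a few loading vectors (Jolliffe et al., 2003; Zou et al., 2006). Their statistical theory is local (Wang et al., 2014; Elsener and van de Geer, 2018; Zhang et al., 2023), or relies on restarts from every coordinate (Kumar et al., 2026). Shi, Yang and Xue (2023) ask what a good landscape for sparse PCA should look like. They prove oracle inequalities for a penalized reconstruction error, which is much cheaper to optimize than a semidefinite program. However, their estimator is confined to a ball around a consistent initial estimate, and one of the two initializers they use is itself a semidefinite program.

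Experience in other problems suggests two ways to remove the initializer. One is to choose the penalty well: in sparse regression, suitable nonconvex penalties have only accurate stationary points (Loh and Wainwright, 2015). The other is to fit extra columns. For semidefinite programs of max-cut type, the factorization of Burer and Monteiro (2003) generically has no spurious solutions with about $\sqrt{2p}$ columns (Boumal et al., 2016), and a constant number of columns already gives nearly optimal ones (Mei et al., 2017).

Existing negative results do not exclude either remedy. Gamarnik et al. (2021) and Ben Arous et al. (2020) find barriers for the unpenalized quadratic objective on sparse binary vectors. Waldspurger and Waters (2020) and McRae and Zhang (2026) construct worst-case instances for particular factorized programs. Celentano and Montanari (2022) prove a barrier over a class of penalties, but for convex regression.

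This paper treats all smooth penalties and all numbers of columns together. Its contributions are as follows.

- **A lower bound for every objective.** Let $\theta<\sqrt\gamma$. Every smooth objective with $k$ columns has a point that is independent of the spike and becomes second-order stationary after a perturbation of the sample covariance of order $\sqrt{k/p}+\log(2k)/s$ (Theorem 1). Hence, for $s\gg\log p$, no objective with $o(p)$ columns has a stably benign landscape anywhere below the threshold of ordinary PCA. This includes the regime in which sparse PCA is computationally easy.
- **Matching constructions.** We give objectives that tolerate perturbations of order $\sqrt{k/p}$ (Theorem 2) and $1/s$ (Proposition 1). Below the threshold, linear width is therefore necessary and sufficient. More precisely, over a wide range of tolerances $\delta$, the critical width is $\delta^2p$ (Corollary 2).

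Several ideas in the proof have precedents. Conditioning on a gradient and then studying a Hessian is the basis of Kac–Rice calculations (Ben Arous et al., 2019). For one specific objective, Sarao Mannelli et al. (2019) explain the loss of stability of spurious minima by an outlier in the Hessian. Our decomposition of a Wishart matrix also appears in query lower bounds (Braverman et al., 2020). We use a Stein inequality of Courtade et al. (2019), and matrix-valued resolvent equations in the manner of Haagerup and Thorbjørnsen (2005). The new step is to show that minimizing *any* objective with $k$ columns leaves the remaining noise nearly Gaussian. This forces a sharp bound on the inverse Hessian, whatever the penalty.

Section 2 defines the objectives and Section 3 gives the constructions. Section 4 states the results, which are proved in Section 5. The lemmas are proved in Appendix A.

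**Notations.** We write $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\|\cdot\|_0$ for the support size. The Frobenius norm of a linear map is its Hilbert–Schmidt norm. We identify $\mathbb R^{d\times k}$ with $\mathbb R^d\otimes\mathbb R^k$. Limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$. Constants $C$ do not depend on $n,p,s,k,\delta$ or on the objective.

## 2 Preliminaries

The rows of $X\in\mathbb R^{n\times p}$ are independent $N(0,\Sigma^\star)$ vectors, where
$$\Sigma^\star=I+\theta\beta^\star\beta^{\star\top},\qquad \|\beta^\star\|_2=1,\qquad\|\beta^\star\|_0\le s .$$
Put $\widehat\Sigma=X^\top X/n$. Throughout, $\theta>0$ is fixed and $p/n\to\gamma\in(0,\infty)$. We also fix a constant $L>(1+\sqrt\gamma)^2$.

### 2.1 Revisiting Shi, Yang and Xue (2023)

Up to an additive constant, their criterion is
$$-\left(1-\tfrac12\|\beta\|_2^2\right)\beta^\top\widehat\Sigma\beta+\rho\|\beta\|_1. \tag{1}$$
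The data enter only through the variance explained by one vector. We keep this feature, allow $k$ vectors, and leave everything else free.

**Definition 1.** An *objective of width $k$* is a family of functions, indexed by symmetric $p\times p$ matrices $A$, of the form
$$F_A(\omega)=\ell\Big(\operatorname{tr}\{B(\omega)^\top AB(\omega)\},\ \omega\Big),\qquad\omega\in\mathcal M .$$
Here $\mathcal M$ is a smooth manifold without boundary, of any finite dimension. The maps $B:\mathcal M\to\mathbb R^{p\times k}$ and $\ell:\mathbb R\times\mathcal M\to\mathbb R$ are twice continuously differentiable, $\ell$ is nonincreasing in its first argument, and $F_{LI}$ has compact sublevel sets. These objects are nonrandom and may depend on $n,p,s,\theta$. A *read-out* is a measurable map $\widehat\beta$ from $\mathcal M$ to the unit sphere of $\mathbb R^p$.

No convexity, symmetry, computability or bound on derivatives is required. Examples include:

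- the reconstruction error of a $k$-dimensional linear manifold, with any smooth penalty on its orthonormal basis;
- the Burer–Monteiro factorization of the semidefinite relaxation on $\{\|B\|_F=1\}$, with any smoothing of the penalty;
- criterion (1) on the unit ball. Following Hoff (2017), write $\beta=a\circ b$ and replace $\|\beta\|_1$ by $(\|a\|_2^2+\|b\|_2^2)/2$. Take $\mathcal M=\{(a,b,r):\|a\circ b\|_2^2+r^2=1\}$ and $B=(1-\|\beta\|_2^2/2)^{1/2}\beta$.

### 2.2 Stably benign landscapes

Local search from an arbitrary start finds approximate second-order stationary points. The strict saddle property asks that all such points be good (Ge et al., 2015; Chi et al., 2019). Since the scale of $F$ and the metric on $\mathcal M$ are arbitrary here, we measure approximation by backward error.

**Definition 2.** A point $\omega$ is a *$\delta$-solution* if some symmetric $A$ satisfies
$$\|A-\widehat\Sigma\|_{\rm op}\le\delta,\qquad\nabla F_A(\omega)=0,\qquad\nabla^2F_A(\omega)\succeq0. \tag{2}$$
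A sequence of objectives is *stably benign* if there are constants $\delta_0,c_0>0$ and read-outs such that the following holds. With probability tending to one, uniformly in $\beta^\star$, every $\delta_0$-solution satisfies $|\widehat\beta(\omega)^\top\beta^\star|\ge c_0$.

Both the signal $\theta$ and the sampling error $\|\widehat\Sigma-\Sigma^\star\|_{\rm op}$ are of constant order. The perturbations in our lower bound tend to zero. Corollary 1 translates the bound into the usual gradient and Hessian tolerances.

## 3 Methodology

### 3.1 A spurious solution built from noise

Write $X=G+\sqrt\theta\,u\beta^{\star\top}$, where $G\in\mathbb R^{n\times p}$ and $u\in\mathbb R^n$ are independent and standard Gaussian. Put $S=G^\top G/n$. Let $D\subset\mathcal M$ be a finite ordered set, and let $\omega_0$ be the first minimizer of $F_S$ on $D$. This point depends on the noise alone.

Suppose $k<\min(n,p)$, and put $n'=n-k$ and $p'=p-k$. For each $\omega\in D$, fix a $k$-dimensional subspace $V$ containing the columns of $B(\omega)$. Let $N\in\mathbb R^{p\times p'}$ be an orthonormal basis of $V^\perp$. Let $O\in\mathbb R^{n\times n'}$ be an orthonormal basis of $(GV)^\perp$, chosen measurably from the restriction of $G$ to $V$. Define
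$$W=(I-OO^\top)G,\qquad Z=O^\top GN,\qquad T=Z^\top Z/n .$$
Then $W$ has rank $k$, and
$$G=W+OZN^\top,\qquad S=W^\top W/n+NTN^\top. \tag{3}$$
From now on these quantities are evaluated at $\omega=\omega_0$.

Fix any Riemannian metric on $\mathcal M$. Let $w\ge0$ be minus the derivative of $\ell$ in its first argument, evaluated at $\omega_0$ with $A=S$. On the tangent space at $\omega_0$, define the linear map
$$J=\sqrt{2w}\,N^\top dB,$$
which takes values in $\mathbb R^{p'\times k}$. It depends on $G$ only through $(\omega_0,W)$. Since $N^\top B(\omega_0)=0$, every symmetric $p'\times p'$ matrix $E$ satisfies
$$\nabla F_{S+NEN^\top}(\omega_0)=\nabla F_S(\omega_0),\qquad
\nabla^2F_{S+NEN^\top}(\omega_0)=\nabla^2F_S(\omega_0)-J^\top(E\otimes I_k)J. \tag{4}$$

Almost all of a random spike lies in $V^\perp$, where it does not affect the gradient. The main task is to show that it does not create a direction of negative curvature.

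### 3.2 Two wide objectives

The first objective keeps the columns near a fixed sketching matrix. Suppose $k\le p$ and $\epsilon=\{s\log(ep/s)/k\}^{1/2}\le1$. Choose $\Omega\in\mathbb R^{p\times k}$ with
$$\|\Omega\|_{\rm op}\le C\sqrt{p/k},\qquad\max_{|\mathcal I|\le2s}\|(\Omega\Omega^\top-I)_{\mathcal I\mathcal I}\|_{\rm op}\le C\epsilon. \tag{5}$$
A matrix with independent $N(0,1/k)$ entries has these properties with positive probability (Vershynin, 2010). On $\mathcal M=\mathbb R^{p\times k}$, set
$$F_A(B)=-\operatorname{tr}(B^\top AB)+p\|B-\Omega\|_F^2,\qquad
\widehat\beta(B)\in\underset{\|b\|_2=1,\ \|b\|_0\le s}{\arg\max}\ b^\top(B-\Omega)\Omega^\top b. \tag{6}$$
This read-out is combinatorial. Its purpose is to show that the lower bound cannot be improved.

The second objective splits the coordinates into $k$ blocks of size at most $\lceil p/k\rceil$. For $\beta\in\mathbb R^p$, let the $a$-th column $\beta_{(a)}$ of $B(\beta)$ agree with $\beta$ on block $a$ and vanish elsewhere. Set
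$$F_A(\beta)=\sum_{a=1}^k\Big\{-\beta_{(a)}^\top A\beta_{(a)}+\Big(1+\frac\theta{2s}\Big)\|\beta_{(a)}\|_2^2+\|\beta_{(a)}\|_2^4\Big\}. \tag{7}$$

## 4 Theoretical Analysis

### 4.1 A lower bound for every objective

**Assumption 1.**

1.A: (Weak spike) $\theta<\sqrt\gamma$.

1.B: (Tolerance) $\delta\to0$ and $\displaystyle\delta\gg\sqrt{\frac kp}+\frac{\log(2k)}s$.

In particular, $k=o(p)$ and $s\to\infty$. Fix constants $\zeta$, $z$ and $L_0$ with
$$\sqrt\gamma<\zeta<\gamma/\theta,\qquad z=(1+\zeta)(1+\gamma/\zeta),\qquad(1+\sqrt\gamma)^2<L_0<\min(z,L).$$
The event $\mathcal E=\{S\preceq L_0I\}$ has probability tending to one.

The first lemma measures how much the choice of $\omega_0$ biases the remaining noise.

**Lemma 1.** *Given $\mathcal E$ and $(\omega_0,O,W)$, the law $\mu$ of $Z$ is the standard Gaussian law conditioned on a symmetric convex set $K$. The deficit $\Delta=n'p'-\mathbb E_\mu\|Z\|_F^2$ is nonnegative, and*
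$$\mathbb E(\Delta\mathbf 1_{\mathcal E})\le\sqrt{2np}+L_0kn .$$
*Every smooth Lipschitz vector field $\Phi$ on $K$ satisfies*
$$\big|\mathbb E_\mu\{\operatorname{div}\Phi-\langle Z,\Phi\rangle\}\big|\le\big(\Delta\,\mathbb E_\mu\|d\Phi\|_F^2\big)^{1/2}. \tag{8}$$

The second lemma is the core of the argument. If a Hessian stays positive under nearly Gaussian noise, then the partial traces of its inverse are no larger than those of ordinary PCA at the spectral edge.

**Lemma 2.** *Suppose Assumption 1 holds. Let $\mu$ be a sequence of standard Gaussian laws on $\mathbb R^{n'\times p'}$, conditioned on symmetric convex sets $K$, such that*
$$\Delta=o(n^2\delta^2),\qquad
\mathbb E_\mu\Big|\frac1n\operatorname{tr}\Big(I-\frac{ZZ^\top}{nz}\Big)^{-1}-\Big(1+\frac\gamma\zeta\Big)\Big|\to0. \tag{9}$$
*Let $Q$ and $J$ be nonrandom, and put $H=Q-J^\top(T\otimes I_k)J$. Suppose that $T\preceq L_0I$, $H\succ0$ and $H\succeq\delta J^\top J$ throughout $K$. Let $\chi=JH^{-1}J^\top$, with blocks $\chi_{ab}=(I\otimes e_a)^\top\chi(I\otimes e_b)$. For symmetric $P$, define the $k\times k$ matrix*
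$$\mathcal T(P)=\big\{n^{-1}\operatorname{tr}(P\chi_{ab})\big\}_{a,b\le k}.$$
*Then, under $\mu$,*
$$\|\mathcal T(I)\|_{\rm op}\le\frac\zeta{1+\zeta}+o_P(1),\qquad\|\mathcal T(T)\|_{\rm op}\le\zeta+o_P(1).$$

The third lemma shows that a random sparse direction sees only these partial traces.

**Lemma 3.** *Let $\xi_i$ be independent centered variables with $\mathbb E\xi_i^2\le\sigma^2$ and $|\xi_i|\le\tau$. Let $\Gamma_i$ be fixed matrices with $r$ columns and $\sum_i\Gamma_i\Gamma_i^\top\preceq\kappa I$. Put $U=\sum_i\xi_i\Gamma_i$ and $M=\mathbb EU^\top U$. Then*
$$\mathbb E\|U^\top U-M\|_{\rm op}\le\sqrt{2\sigma^2\kappa r\|M\|_{\rm op}}+\sqrt{2\tau^2\kappa\|M\|_{\rm op}\log(2r)}+\tau^2\kappa\log(2r).$$

**Theorem 1 (A solution independent of the signal).** *Suppose Assumption 1 holds. There is a distribution $\pi$ on $s$-sparse unit vectors, depending only on $(s,p)$ and with second moment matrix $I/p$, with the following property. Let $\beta^\star\sim\pi$, and take any sequence of objectives of width $k$. One can construct a random point $\omega_0\in\mathcal M$, jointly with $(\beta^\star,X)$, such that:*

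*(i) $\omega_0$ is independent of $\beta^\star$;*

*(ii) with probability tending to one, $\omega_0$ is a $\delta$-solution, and the matrix $A$ in (2) can be chosen so that*
$$\|(A-\widehat\Sigma)B(\omega_0)\|_F\le\delta\|B(\omega_0)\|_{\rm op}.$$

By (i), no post-processing of $\omega_0$ does better than a random guess.

**Corollary 1.** *Suppose Assumption 1 holds.*

*(a) For any objectives of width $k$ and any read-outs, there are nonrandom $s$-sparse spikes for which, with probability tending to one, some $\delta$-solution satisfies $(\widehat\beta(\omega)^\top\beta^\star)^2\le(\log p)/p$.*

*(b) Let $\mathrm{pen}$ be any $C^2$ penalty on $\{B\in\mathbb R^{p\times k}:B^\top B=I_k\}$, equipped with the Euclidean metric, and let*
$$F(B)=\frac1n\sum_{i=1}^n\|x_i-BB^\top x_i\|_2^2+\mathrm{pen}(B).$$
*There are nonrandom $s$-sparse spikes for which, with probability tending to one, some $B$ satisfies*
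$$\|\nabla F(B)\|_F\le2\delta,\qquad\nabla^2F(B)\succeq-4\delta I,\qquad\|B^\top\beta^\star\|_2\le\delta .$$

### 4.2 Matching upper bounds

**Theorem 2.** *Let $\theta>0$ be arbitrary, and suppose $s\log(ep/s)\le k\le p$ and $0\le\delta\le1$. With probability tending to one, uniformly in $\beta^\star$, every $\delta$-solution of (6) satisfies*
$$\sin\angle\big(\widehat\beta(B),\beta^\star\big)\le C\Big\{\sqrt{\frac{s\log(ep/s)}k}+\delta\sqrt{\frac pk}\Big\}.$$

For $k\asymp p$ and $\delta=0$, this is the minimax rate (Cai et al., 2013). The next result shows that the second term in Assumption 1.B is also needed, up to its logarithm.

**Proposition 1.** *Suppose $Cs^2\le k\le p$ and $n\ge Cs^2\log p$, with $C$ large enough. Objective (7) has a read-out such that, with probability tending to one uniformly in $\beta^\star$, every $\theta/(8s)$-solution satisfies $(\widehat\beta^\top\beta^\star)^2\ge1/(4s)$. The conclusion of Theorem 1 therefore fails for $\delta=\theta/(8s)$.*

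**Corollary 2 (The critical width).** *Suppose $\log p\ll s\ll p$ and $k\le p$.*

*(a) If $\theta>\sqrt\gamma$, a stably benign objective of width one exists.*

*(b) If $\theta<\sqrt\gamma$, a stably benign objective of width $k$ exists if and only if $\liminf k/p>0$.*

*(c) Let $\theta<\sqrt\gamma$. Let $\delta\to0$, with $\delta\gg(\log p)/s$ and $\delta^2\ge s\log(ep/s)/p$. If $k\gg\delta^2p$, all $\delta$-solutions of (6) give consistent estimates. If $k\ll\delta^2p$, then for every objective and read-out there are spikes for which some $\delta$-solution gives an asymptotically orthogonal estimate.*

**Remark.** Smoothness cannot simply be dropped. Consider $\beta^\top\{(1+\theta/2)I-A\}\beta$ on the set $\{\|\beta\|_0\le s,\ \|\beta\|_2\le1\}$, which is not a manifold. Suppose $|b^\top(A-\Sigma^\star)b|\le\theta/4$ for all $s$-sparse unit vectors $b$. The origin is not a local minimizer, because the objective decreases along $\beta^\star$. Every other local minimizer has a nonpositive value, since otherwise shrinking it would help. Its direction therefore has squared overlap at least $1/4$ with $\beta^\star$. In this example the whole search problem sits at the origin, where finding a descent direction already amounts to estimating the spike.

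## 5 Collection of technical proofs

### 5.1 Proof of Theorem 1

Assumption 1.B is unchanged when $\delta$ is halved. It is therefore enough to prove (ii) with $2\delta$ in place of $\delta$.

**I. The prior.** Let $\xi_1,\dots,\xi_p$ be independent of each other and of $(G,u)$. Each takes the values $\pm\sqrt{2/s}$ with probability $s/(4p)$ apiece, and is zero otherwise. Set $\beta^\star=\xi/\|\xi\|_2$ if $1\le\|\xi\|_0\le s$. Otherwise let $\beta^\star$ be an independent, uniformly chosen coordinate vector.

By symmetry, $\mathbb E\beta^\star\beta^{\star\top}=I/p$. Also $\mathbb E\xi_j^2=1/p$. Since $s\to\infty$, the first case has probability tending to one, and $\|\xi\|_2\to1$ in probability.

**II. Discretization.** Fix $\omega_*\in\mathcal M$. For $0\preceq A\preceq L_0I$ we have $F_{LI}\le F_A\le F_0$. Hence $F_A$ attains its minimum over $\mathcal M$ in the compact set
$$\mathcal K=\{\omega:F_{LI}(\omega)\le F_0(\omega_*)\}.$$
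Given $\eta>0$, there is a finite set $D\subset\mathcal K$ such that, for all these $A$, every minimizer $\omega$ of $F_A$ on $D$ satisfies
$$\|\nabla F_A(\omega)\|\le\eta,\qquad\nabla^2F_A(\omega)\succeq-\eta I. \tag{10}$$
Otherwise, finer and finer nets of $\mathcal K$ would give pairs $(A_m,\omega_m)$ violating (10). Any limit point $(A,\omega)$ of these pairs has $\omega$ a global minimizer of $F_A$, which contradicts continuity of the derivatives.

Construct $\omega_0$ from this $D$ as in Section 3.1. It is independent of $(\beta^\star,u)$. All estimates in Steps III–V are uniform in $\eta$.

**III. The perturbed covariance.** Put $v=N^\top\beta^\star$ and $y=Z^\top O^\top u/n$. Define
$$E=\theta vv^\top+\sqrt\theta\,(vy^\top+yv^\top),\qquad A=S+N(E-\delta I)N^\top .$$
With $y_0=G^\top u/n$, the sample covariance is
$$\widehat\Sigma=S+\theta\frac{\|u\|_2^2}n\beta^\star\beta^{\star\top}+\sqrt\theta\,(\beta^\star y_0^\top+y_0\beta^{\star\top}).$$
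By (3), $y_0-Ny=W^\top u/n$. Thus, on $\mathcal E$,
$$\mathbb E\big(\|\beta^\star-Nv\|_2^2\mid G\big)=\frac kp,\qquad
\mathbb E\big(\|y_0-Ny\|_2^2\mid G\big)=\frac{\|W\|_F^2}{n^2}\le\frac{L_0k}n .$$
Moreover, $\|y_0\|_2=O_P(1)$ and $\|u\|_2^2/n=1+O_P(n^{-1/2})$. It follows that
$$\|\widehat\Sigma-S-NEN^\top\|_F=O_P\big(\sqrt{k/p}\big)=o_P(\delta).$$
Since $N^\top B(\omega_0)=0$, with probability tending to one we have
$$\|A-\widehat\Sigma\|_{\rm op}\le2\delta,\qquad\|(A-\widehat\Sigma)B(\omega_0)\|_F\le2\delta\|B(\omega_0)\|_{\rm op}. \tag{11}$$
By (4) and (10), $\|\nabla F_A(\omega_0)\|\le\eta$ on $\mathcal E$.

**IV. The Hessian under noise.** Set
$$H=\nabla^2F_S(\omega_0)+2\eta I+\delta J^\top J .$$
By (3) and (4), $H=Q-J^\top(T\otimes I_k)J$, where
$$Q=\nabla^2F_{W^\top W/n}(\omega_0)+2\eta I+\delta J^\top J$$
depends only on $(\omega_0,W)$. For every $Z$ in the set $K$ of Lemma 1, the matrix $S$ in (3) satisfies $S\preceq L_0I$, and $\omega_0$ minimizes $F_S$ on $D$. So (10) gives $H\succeq\eta I+\delta J^\top J$ throughout $K$.

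We next check (9). Lemma 1 and Markov's inequality give $\Delta=O_P(kn)=o_P(n^2\delta^2)$. The Marchenko–Pastur law gives
$$n^{-1}\operatorname{tr}\{S(zI-S)^{-1}\}\to\gamma/\zeta$$
in probability. The matrices $NTN^\top$ and $S$ differ by rank $k=o(n)$. By interlacing, on $\mathcal E$,
$$\frac1n\operatorname{tr}\Big(I-\frac{ZZ^\top}{nz}\Big)^{-1}=\frac{n'}n+\frac1n\operatorname{tr}\{T(zI-T)^{-1}\}=1+\frac\gamma\zeta+o_P(1).$$
This quantity is bounded on $\mathcal E$, so the conditional expectation in (9) is $o_P(1)$.

Thus (9) holds, at some deterministic rate, outside an event of vanishing probability. Applying Lemma 2 conditionally gives
$$\|\mathcal T(I)\|_{\rm op}\le\frac\zeta{1+\zeta}+o_P(1),\qquad\|\mathcal T(T)\|_{\rm op}\le\zeta+o_P(1). \tag{12}$$

**V. Adding the spike.** For $x\in\mathbb R^{p'}$, let $\Gamma(x)=H^{-1/2}J^\top(x\otimes I_k)$. Put $U_1=\Gamma(v)$ and $U_2=\Gamma(y)$. Given $G$, the vector $\xi'=O^\top u/\sqrt n$ has independent $N(0,1/n)$ entries and is independent of $\xi$. In the first case of Step I,
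$$\big[\,\|\xi\|_2U_1,\ U_2\,\big]=\sum_{j\le p}\xi_j\big[\Gamma(N^\top e_j),\ 0\big]+\sum_{i\le n'}\xi_i'\big[0,\ \Gamma(Z^\top e_i/\sqrt n)\big]. \tag{13}$$

Condition also on $\max_i|\xi_i'|\le n^{-1/3}$, an event of probability tending to one. The $\xi_i'$ remain independent and centered, with a common variance $\nu/n$, where $\nu\le1$.

We apply Lemma 3 to the right side of (13). The sum $\sum_i\Gamma_i\Gamma_i^\top$ of that lemma is
$$H^{-1/2}J^\top\{(I+T)\otimes I_k\}JH^{-1/2}\preceq\frac{1+L_0}\delta I .$$
The other parameters are
$$r=2k,\qquad\sigma^2\le C/n,\qquad\tau^2=\max(2/s,\ n^{-2/3}),\qquad
M=\operatorname{diag}\Big\{\frac np\mathcal T(I),\ \nu\mathcal T(T)\Big\}.$$
Assumption 1.B gives $k/(n\delta)\to0$ and $\tau^2\log(4k)/\delta\to0$. Lemma 3 and (12) therefore yield
$$\|U_1\|_{\rm op}^2\le\frac\zeta{\gamma(1+\zeta)}+o_P(1),\qquad
\|U_2\|_{\rm op}^2\le\zeta+o_P(1),\qquad\|U_1^\top U_2\|_{\rm op}=o_P(1). \tag{14}$$

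Since $\theta\zeta<\gamma$, we can fix $c>\zeta$ with $\theta(1+c)\zeta<\gamma(1+\zeta)$. Then
$$
\begin{aligned}
H^{-1/2}J^\top(E\otimes I_k)JH^{-1/2}
&=\theta U_1U_1^\top+\sqrt\theta\,(U_1U_2^\top+U_2U_1^\top)\\
&\preceq\theta(1+c)U_1U_1^\top+c^{-1}U_2U_2^\top .
\end{aligned}
$$
The last matrix has the same norm as the Gram matrix of $[\sqrt{\theta(1+c)}\,U_1,\ U_2/\sqrt c]$. By (14), this norm is at most
$$\max\Big\{\frac{\theta(1+c)\zeta}{\gamma(1+\zeta)},\ \frac\zeta c\Big\}+o_P(1),$$
and the maximum is a constant less than one. By (4), with probability tending to one,
$$\nabla^2F_A(\omega_0)=H-J^\top(E\otimes I_k)J-2\eta I\succeq-2\eta I .$$

**VI. Removing the discretization.** Let $\mathcal B_\eta$ be the set of triples $(X,\beta^\star,\omega_0)$ for which some symmetric $A$ satisfies (11), $\|\nabla F_A(\omega_0)\|\le\eta$ and $\nabla^2F_A(\omega_0)\succeq-2\eta I$. These sets are closed and shrink as $\eta$ decreases. The triple constructed with parameter $\eta$ lies in $\mathcal B_\eta$ with probability at least $1-\epsilon_n$, where $\epsilon_n\to0$ does not depend on $\eta$.

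Fix $n$ and let $\eta\downarrow0$. The laws of the triples are tight because $\omega_0\in\mathcal K$. In any weak limit, $(X,\beta^\star)$ keeps its law and $\omega_0$ remains independent of $\beta^\star$. By the portmanteau theorem, the limit gives probability at least $1-\epsilon_n$ to every $\mathcal B_\eta$, and hence to their intersection. On this intersection, compactness of the set of matrices satisfying (11) supplies an $A$ with $\nabla F_A(\omega_0)=0$ and $\nabla^2F_A(\omega_0)\succeq0$. □

### 5.2 Proof of Corollary 1

(a) Independence gives $\mathbb E(\widehat\beta(\omega_0)^\top\beta^\star)^2=1/p$. By Markov's inequality, the claimed event has probability tending to one when $\beta^\star\sim\pi$. Some fixed $\beta^\star$ in the support of $\pi$ does at least as well as this average.

(b) Up to an additive constant, $F=F_{\widehat\Sigma}$ with $F_A(B)=-\operatorname{tr}(B^\top AB)+\mathrm{pen}(B)$. Take $B=\omega_0$ and $A$ from Theorem 1, and put $E=A-\widehat\Sigma$. Then $F_{\widehat\Sigma}(B)-F_A(B)=\operatorname{tr}(B^\top EB)$. The gradient of this difference has norm at most $2\|EB\|_F\le2\delta$. Its Riemannian Hessian in a tangent direction $Y$ is
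$$2\operatorname{tr}(Y^\top EY)-2\operatorname{tr}(Y^\top YB^\top EB)\ge-4\delta\|Y\|_F^2 .$$
Finally, $\mathbb E\|B^\top\beta^\star\|_2^2=k/p=o(\delta^2)$. Conclude as in (a). □

### 5.3 Proof of Theorem 2

We use a standard bound (Vershynin, 2010). Let $P$ be the orthogonal projection onto a fixed $d$-dimensional subspace. With probability at least $1-2e^{-x}$,
$$\|P(\widehat\Sigma-\Sigma^\star)P\|_{\rm op}\le C\Big\{\sqrt{\frac{d+x}n}+\frac{d+x}n\Big\}. \tag{15}$$
In particular, $\|\widehat\Sigma\|_{\rm op}\le C$ with probability tending to one.

A stationary point of (6) satisfies $AB=p(B-\Omega)$. Hence $p(B-\Omega)=\widetilde A\Omega$, where
$$\widetilde A=A(I-A/p)^{-1},\qquad\|\widetilde A-\widehat\Sigma\|_{\rm op}\le\delta+C/p .$$
The read-out therefore maximizes $b^\top(\Sigma^\star+\mathcal R)b$, where
$$\mathcal R=(\widetilde A-\widehat\Sigma)\Omega\Omega^\top+(\widehat\Sigma-\Sigma^\star)\Omega\Omega^\top+\Sigma^\star(\Omega\Omega^\top-I).$$

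Let $\mathcal I$ contain the support of $\beta^\star$, with $|\mathcal I|\le2s$, and let $b,b'$ be unit vectors supported on $\mathcal I$. By (5), $\|\Omega\Omega^\top b'\|_2\le C\sqrt{p/k}$. We bound the three terms of $b^\top\mathcal Rb'$.

- The first is at most $C(\delta+1/p)\sqrt{p/k}$.
- For the second, apply (15) to the span of $\mathbb R^{\mathcal I}$ and $\Omega\Omega^\top\mathbb R^{\mathcal I}$, with $x=Cs\log(ep/s)$. After a union bound over $\mathcal I$, the term is at most $C\sqrt{s\log(ep/s)/n}\,\sqrt{p/k}\le C\epsilon$.
- The third is at most $C\epsilon$ by (5), since $\Sigma^\star b$ is supported on $\mathcal I$.

Now take $\mathcal I$ to contain the support of $\widehat\beta$ as well. Let $\varphi$ be the angle between $\widehat\beta$ and $\beta^\star$. The matrix $\widehat\beta\widehat\beta^\top-\beta^\star\beta^{\star\top}$ has nuclear norm $2\sin\varphi$, so optimality of $\widehat\beta$ gives
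$$\theta\sin^2\varphi\le\big\langle\mathcal R,\ \widehat\beta\widehat\beta^\top-\beta^\star\beta^{\star\top}\big\rangle\le C\big(\epsilon+\delta\sqrt{p/k}\big)\sin\varphi .\qquad\square$$

### 5.4 Proof of Proposition 1

Apply (15) to each block with $x=2\log p$. With probability tending to one, every diagonal block of $\widehat\Sigma-\Sigma^\star$ has norm at most $\theta/(8s)$. For $A$ as in (2), every diagonal block of $A-\Sigma^\star$ then has norm at most $\theta/(4s)$.

Some block carries at least $1/s$ of the squared norm of $\beta^\star$. On that block, $A$ has an eigenvalue at least $1+3\theta/(4s)$. Hence the origin violates the Hessian condition.

Let $\widehat\beta$ be the first nonzero column of $B(\beta)$, normalized. Stationarity gives $\widehat\beta^\top A\widehat\beta>1+\theta/(2s)$, and so $(\widehat\beta^\top\beta^\star)^2\ge1/(4s)$. For a point independent of $\beta^\star\sim\pi$, this inequality has probability at most $4s/p\to0$. □

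### 5.5 Proof of Corollary 2

(a) Take $F_A(b)=-b^\top Ab$ on the unit sphere. Its second-order stationary points are the leading eigenvectors of $A$. When $\theta>\sqrt\gamma$, the leading eigengap of $\widehat\Sigma$ has a positive limit. So does the absolute overlap of its leading eigenvector with $\beta^\star$ (Paul, 2007; Benaych-Georges and Nadakuditi, 2012). The Davis–Kahan theorem gives the claim for small $\delta_0$.

(b) If $\liminf k/p>0$, then $s\log(ep/s)/k\to0$, and Theorem 2 applies with a small constant $\delta_0$. If $k/p\to0$ along a subsequence, Assumption 1.B holds there for some $\delta\to0$. A $\delta$-solution is eventually a $\delta_0$-solution, so Corollary 1(a) rules out a stably benign objective.

(c) This follows from Theorem 2 and Corollary 1(a). □

## 6 Conclusion

In the range where sparsity is needed to recover the spike at all, a smooth objective based on explained variance cannot be both narrow and stably benign. No choice of penalty or parametrization changes this, and neither does fitting $o(p)$ components. The localization used by Shi, Yang and Xue (2023) therefore addresses a feature of this whole class of objectives.

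The results have limits. Theorem 1 concerns points with a small backward error, and we have not determined the critical width for exact local minimizers. It is a statement about landscapes, so it does not bound the running time of algorithms with restarts or special starting points. Definition 1 excludes nonlinear preprocessing of $\widehat\Sigma$, such as thresholding, and the indefinite bilinear criterion of Zou et al. (2006). These cases and the boundary $\theta=\sqrt\gamma$ are not treated here.

## A Proof of Lemmas

A standard Gaussian law conditioned on a convex set of positive measure is the image of the standard Gaussian law under a 1-Lipschitz map (Caffarelli, 2000). Every such law $\mu$ therefore satisfies
$$\operatorname{Var}_\mu f\le\mathbb E_\mu\|\nabla f\|^2,\qquad
\mu(|f-\mathbb E_\mu f|>x)\le2\exp\{-x^2/(2\operatorname{Lip}(f)^2)\}. \tag{16}$$
The boundary of a convex set is null, so we may work on its interior.

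### A.1 Proof of Lemma 1

First fix $\omega\in D$ and form (3) at this point. The matrix $GN$ is independent of the restriction of $G$ to $V$. Given that restriction, $O^\top GN$ is standard Gaussian and is independent of $(I-OO^\top)GN$. Thus $Z$ is standard Gaussian and independent of $(O,W)$.

The value $F_S(\omega)$ does not depend on $Z$. For any other $\omega'\in D$, the value $F_S(\omega')$ is a nonincreasing function of
$$\|WB(\omega')\|_F^2+\|ZN^\top B(\omega')\|_F^2 .$$
Given $W$, each comparison $F_S(\omega')\ge F_S(\omega)$, strict or not, therefore defines a symmetric convex set of matrices $Z$. So does $\mathcal E$, which requires
$$\|Wx\|_2^2+\|ZN^\top x\|_2^2\le nL_0\quad\text{for all unit vectors }x .$$
The event $\{\omega_0=\omega\}\cap\mathcal E$ says that $Z$ lies in the intersection $K$ of these sets. Since $D$ is finite, this proves the claim about the conditional law.

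Symmetry gives $\mathbb E_\mu Z=0$, and (16) then gives $\Delta\ge0$. We have $\|Z\|_F^2=\|G\|_F^2-\|W\|_F^2$, and $\|W\|_F^2\le L_0kn$ on $\mathcal E$. Hence
$$\mathbb E(\Delta\mathbf 1_{\mathcal E})\le\mathbb E\big|np-\|G\|_F^2\big|+L_0kn\le\sqrt{2np}+L_0kn .$$

Inequality (8) is a form of the bound of Courtade et al. (2019), and we include the short argument. By (16), the bilinear form
$$\mathcal Q(\Phi,\Phi')=\mathbb E_\mu\langle d\Phi,d\Phi'\rangle-\mathbb E_\mu\langle\Phi-\mathbb E_\mu\Phi,\ \Phi'-\mathbb E_\mu\Phi'\rangle$$
is positive semidefinite. It satisfies
$$\mathcal Q(\mathrm{id},\mathrm{id})=\Delta,\qquad
\mathcal Q(\mathrm{id},\Phi)=\mathbb E_\mu\{\operatorname{div}\Phi-\langle Z,\Phi\rangle\},\qquad
\mathcal Q(\Phi,\Phi)\le\mathbb E_\mu\|d\Phi\|_F^2 .$$
The Cauchy–Schwarz inequality for $\mathcal Q$ gives (8). □

### A.2 Proof of Lemma 2

**PART 1. Derivatives.** The assumptions on $H$ give
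$$0\preceq\chi\preceq\delta^{-1}I,\qquad d\chi=\chi(dT\otimes I_k)\chi .$$
Also $dT=(dZ^\top Z+Z^\top dZ)/n$, so $\|dT\|_F\le C\|dZ\|_F/\sqrt n$.

For a unit vector $h\in\mathbb R^k$, put
$$\chi_h=(I\otimes h)^\top\chi(I\otimes h),\qquad C_a=(I\otimes h)^\top\chi(I\otimes e_a).$$
Then $h^\top\mathcal T(P)h=n^{-1}\operatorname{tr}(P\chi_h)$. The matrix $\mathcal T(P)$ is symmetric, and is positive semidefinite when $P$ is. Using $\chi^2\preceq\chi/\delta$, we have
$$d\chi_h=\sum_{a=1}^kC_a\,dT\,C_a^\top,\qquad\|C_a\|_{\rm op}\le\frac1\delta,\qquad
\sum_a\|C_a\|_F^2\le\frac{\operatorname{tr}\chi_h}\delta\le\frac p{\delta^2}. \tag{17}$$

For $t\in\{0,1/z\}$, let $R=(I-tT)^{-1}$. Then $\|R\|_{\rm op}\le C$, $dR=tR\,dT\,R$, and $R=I+tTR$.

**PART 2. Concentration.** Let $P$ be $I$ or $TR$. Then
$$d\operatorname{tr}(P\chi_h)=\operatorname{tr}(dP\,\chi_h)+\Big\langle dT,\ \sum_aC_a^\top PC_a\Big\rangle .$$
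Here $\|dP\|_F\le C\|dT\|_F$ and $\|\chi_h\|_F\le\sqrt p/\delta$. By (17) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_aC_a^\top PC_a\Big\|_F\le\frac C\delta\sum_a\|C_a\|_F\le\frac{C\sqrt{kp}}{\delta^2}.$$
So $h^\top\mathcal T(P)h$ is a Lipschitz function of $Z$ on the convex set $K$, with constant $C\sqrt k/(n\delta^2)$.

Write $\overline{\mathcal T}(P)=\mathbb E_\mu\mathcal T(P)$. Apply (16) over a $1/4$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points. This gives
$$\Big(\mathbb E_\mu\|\mathcal T(P)-\overline{\mathcal T}(P)\|_{\rm op}^2\Big)^{1/2}\le\frac{Ck}{n\delta^2}=o(1). \tag{18}$$
Put $\alpha=\|\overline{\mathcal T}(I)\|_{\rm op}$. We do not yet know that $\alpha$ is bounded.

**PART 3. Integration by parts.** Apply (8) to $\Phi(Z)=ZR\chi_h$. Its differential is
$$d\Phi=dZ\,R\chi_h+tZR\,dT\,R\chi_h+\sum_aZRC_a\,dT\,C_a^\top. \tag{19}$$
As linear maps of $dZ$, the first two terms have operator norm at most $C/\delta$. Their Hilbert–Schmidt norm is therefore at most $Cn/\delta$. The map $Y\mapsto C_aYC_a^\top$ has Hilbert–Schmidt norm $\|C_a\|_F^2$. By (17), the last term has Hilbert–Schmidt norm at most $C\operatorname{tr}\chi_h/\delta\le Cn\|\mathcal T(I)\|_{\rm op}/\delta$. Together with (18) and (9), this gives
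$$\frac1{n^2}\big|\mathbb E_\mu\{\operatorname{div}\Phi-\langle Z,\Phi\rangle\}\big|\le\frac{C\sqrt\Delta}{n\delta}(1+\alpha)=o(1+\alpha). \tag{20}$$

We now compute both terms. First, $\langle Z,\Phi\rangle=n^2h^\top\mathcal T(TR)h$. Next, for any $p'\times p'$ matrices $P_1,P_2$, summing over the coordinate directions shows that the linear map $dZ\mapsto ZP_1\,dT\,P_2$ has trace
$$\operatorname{tr}(P_1T)\operatorname{tr}P_2+\operatorname{tr}(P_1^\top TP_2).$$
When this is applied to (19), the terms of the second kind total $O(p/\delta^2)=o(n^2)$, by (17). Hence
$$\frac{\operatorname{div}\Phi}{n^2}=m(Z)\,h^\top\mathcal T(R)h+h^\top\mathcal T(TR)\mathcal T(I)h+o(1),\qquad
m(Z)=\frac{n'+t\operatorname{tr}(TR)}n .$$

The function $m(Z)$ is bounded. By (9), it converges in $L^1(\mu)$ to $m_t$, where $m_0=1$ and $m_{1/z}=1+\gamma/\zeta$. Also $0\le h^\top\mathcal T(R)h\le C\|\mathcal T(I)\|_{\rm op}$. Take expectations, and use (18) to replace the expectation of each product by the product of expectations. With (20), we obtain, uniformly in $h$,
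$$h^\top\overline{\mathcal T}(TR)h=m_t\,h^\top\overline{\mathcal T}(R)h+h^\top\overline{\mathcal T}(TR)\,\overline{\mathcal T}(I)h+o(1+\alpha). \tag{21}$$

**PART 4. Positivity.** Take $t=1/z$, and let $h$ be a leading eigenvector of $\overline{\mathcal T}(I)$. Put $x=h^\top\overline{\mathcal T}(TR)h\ge0$. Since $R=I+TR/z$ and $m_{1/z}/z=1/(1+\zeta)$, equation (21) becomes
$$x\Big(\frac\zeta{1+\zeta}-\alpha\Big)=\Big(1+\frac\gamma\zeta\Big)\alpha+o(1+\alpha).$$
If $\alpha\ge\zeta/(1+\zeta)$, the left side is nonpositive, while the right side is positive for large $n$. Hence $\alpha<\zeta/(1+\zeta)$ for large $n$.

Now take $t=0$. Let $h$ be a leading eigenvector of $\overline{\mathcal T}(T)$, with eigenvalue $\alpha'$. Equation (21) gives
$$\alpha'=(1+\alpha')\,h^\top\overline{\mathcal T}(I)h+o(1)\le(1+\alpha')\frac\zeta{1+\zeta}+o(1),$$
so $\alpha'\le\zeta+o(1)$. The two bounds, together with (18), prove the lemma. □

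### A.3 Proof of Lemma 3

Put $\sigma_i^2=\mathbb E\xi_i^2$, so that $M=\sum_i\sigma_i^2\Gamma_i^\top\Gamma_i$. Write
$$U^\top U-M=\sum_{i<j}\xi_i\xi_j(\Gamma_i^\top\Gamma_j+\Gamma_j^\top\Gamma_i)+\sum_i(\xi_i^2-\sigma_i^2)\Gamma_i^\top\Gamma_i .$$

The products $\xi_i\xi_j$ with $i<j$ are orthogonal in $L^2$. The expected squared Frobenius norm of the first sum is therefore at most
$$2\sigma^2\sum_j\sigma_j^2\sum_i\|\Gamma_i^\top\Gamma_j\|_F^2\le2\sigma^2\kappa\operatorname{tr}M\le2\sigma^2\kappa r\|M\|_{\rm op}.$$

For the second sum we use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). If independent centered symmetric $r\times r$ matrices satisfy $\|Y_i\|_{\rm op}\le b$ and $\|\sum_i\mathbb EY_i^2\|_{\rm op}\le b'$, then
$$\mathbb E\Big\|\sum_iY_i\Big\|_{\rm op}\le\sqrt{2b'\log(2r)}+\tfrac13b\log(2r).$$
Since $\|\Gamma_i\|_{\rm op}^2\le\kappa$, we may take $b=\tau^2\kappa$ and $b'=\tau^2\kappa\|M\|_{\rm op}$. Adding the two bounds proves the lemma. □
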